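# The Exact Price of Unknown Censoring for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The censored support vector machine of Goldberg and Kosorok learns one function of the covariates when it uses Kaplan–Meier weights, and two when it uses Cox weights. We ask what can be guaranteed with $k$ functions when censoring is conditionally independent, complete follow-up has probability at least $\kappa$, and no censoring model is known. The loss may depend on the data, including entire curves fitted to the pooled sample. For survival probabilities and the normalized truncated mean, the smallest worst-case bias is exactly
$$\frac{(1-\kappa^{1/(k+1)})^{k+1}}{2\,(1-\kappa^{1/k})^{k}}$$
for every $k$ and $\kappa$. We also find the exact values for quantiles and classification, and attain them with a chain of $k$ support vector machines that never estimates the censoring distribution. Pooled curves do not lower the worst-case bias. For the error averaged over the covariates, they are worth at most one more function.

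**Keywords:** right censored data, support vector regression, misspecification, minimax bias, elicitation complexity.

## 1. Introduction

A prognostic study often seeks one number per patient, such as a median lifetime or a five-year survival probability. With complete follow-up, this number minimizes a conditional risk, and one support vector machine (SVM) can learn it. Under right censoring the loss is no longer observed.

Goldberg and Kosorok (2012, hereafter GK) correct the loss by inverse-probability-of-censoring weighting. Their two main choices of weights are the Kaplan–Meier estimator and the Cox model. Both fit an unrestricted curve in time to the pooled sample. Both learn very little about each patient: nothing in the first case, and one risk score in the second. GK bound the resulting excess risk in terms of the error of the censoring model.

In this paper we ask what the best method of this kind can guarantee when that error is unknown. Suppose that a method may use any amount of pooled information, but learns only $k$ real functions of the covariates. How small can its bias be, and what is the pooled information worth?

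The answer is governed by the intervals
$$I_k(c)=\left[c^k,\ \Big(\frac{c}{c+(1-c)\kappa^{1/k}}\Big)^k\right],\qquad 0\le c\le1, \tag{1}$$
where $\kappa$ is a lower bound on the probability of complete follow-up. For every method with $k$ functions and every $c\in(0,1)$, there are distributions on which the method makes the same prediction while the true survival probability runs through the interior of $I_k(c)$. Conversely, $k$ functions suffice to place the target in one such interval. This gives the exact minimax bias, for every $k$, in each of the problems considered by GK. For $k=1$, no pooled weights improve on deleting the censored observations and recalibrating the fitted mean.

Several lines of work are related. The number of outputs that a loss needs is studied as elicitation complexity (Lambert et al., 2008; Frongillo and Kash, 2021). The observation that a convex loss with $k$ outputs imposes only $k$ linear constraints is taken from Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021). For censored data, Yanagisawa (2023) points out that discretized scores involve unknown weights, and recommends a fine grid. Taggart et al. (2026) treat censoring at a fixed horizon, and Jonkers et al. (2026) construct proper scores from the censoring law. Ausset et al. (2022) analyze weighting by a whole censoring curve for each covariate value, under smoothness assumptions.

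The first loss in our chain is an asymmetric version of the loss of Shivaswamy et al. (2007). Fitting successive quantiles is due to Portnoy (2003) and Peng and Huang (2008). Our chain is an implicit version of the Peng–Huang recursion, and this change replaces a factor $1/\kappa-1$ in the bias by the optimal $\log(1/\kappa)$. The interval $I_1(c)$ is the familiar bound for bounded selection probabilities (compare Aronow and Lee, 2013), and extreme placements of censored lifetimes go back to Peterson (1976). We know of no earlier exact minimax value for general $k$.

Section 2 introduces the setting, and Section 3 constructs the optimal methods. Section 4 gives the lower bounds, the exact errors and their consequences for misspecified censoring models. Section 5 concludes. The longer proofs are collected in the Appendix.

## 2. Preliminaries

### 2.1. Data Setup

The covariate $Z$ lies in an infinite set $\mathcal Z\subset\mathbb R^d$. The (truncated) failure time $T$ and the censoring time $C$ lie in $[0,\tau]$. One observes $Z$, $U=T\wedge C$ and $\delta=\mathbf 1\{T\le C\}$. Write $S(t|z)$ and $G(t|z)$ for the conditional probabilities of $T>t$ and $C>t$. We fix $\kappa\in(0,1)$ and assume:

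- (A1) $G(\tau-|z)\ge\kappa$ for all $z$.
- (A2) $T$ and $C$ are independent given $Z$.
- (A3) Given $Z$, neither $T$ nor $C$ has an atom in $[0,\tau)$.

The first two assumptions are those of GK, with $\kappa=2K$. The third excludes ties before the end of the study.

Let $\mathcal Q$ be the set of laws of $(Z,U,\delta)$ that arise under (A1)–(A3). Let $\mathcal P$ be the corresponding set of laws of $(U,\delta)$ when there is no covariate. Each $P\in\mathcal P$ determines $S$. For $Q\in\mathcal Q$, let $Q_z\in\mathcal P$ be the conditional law given $Z=z$. We call the marginal law of $(U,\delta)$ the *pooled law*.

We write $Ph$ for the mean of $h$, and $P'\asymp P$ if $P'$ has a $P$-density that is bounded above and away from zero. For $P\in\mathcal P$,
$$P[\delta h(U)]=E[G(T-)h(T)],\qquad P(U\ge t)=S(t-)G(t-). \tag{2}$$

### 2.2. Targets and Errors

We measure the error $\operatorname{err}(a,P)$ of a prediction $a$ in three problems.

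**Means.** Let $Y:[0,\tau]\to[0,1]$ be nondecreasing, with $Y(0+)=0$ and $Y(\tau)=1$. The error is $|a-EY(T)|$. The choice $Y(t)=t/\tau$ gives the normalized truncated mean, and an indicator gives a survival probability.

**Quantiles.** For $\alpha\in(0,1)$, the error is the distance from $1-\alpha$ to $[S(a),S(a-)]$. It vanishes exactly at the $\alpha$-quantiles.

**Classification.** For a cutoff $\rho\in(0,\tau)$, the label $a\in\{-1,1\}$ predicts whether $T>\rho$. The error is the excess misclassification probability $\max\{0,a(1-2S(\rho))\}$.

### 2.3. The Dimension of a Learning Method

Bias is a property of the decision functions at which a method aims when the sample is infinite. We therefore regard a *method* as assigning to each $Q\in\mathcal Q$ a nonempty set of measurable functions on $\mathcal Z$, called its *solutions*. A guarantee for the method must hold for every solution.

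**Definition 1.** A method has *dimension at most $k$* if, for each $P\in\mathcal P$, there are a prediction $a$ and an integrable $V(u,\delta)\in\mathbb R^k$ with $PV=0$ such that the following holds. The constant $a$ is a solution at every $Q\in\mathcal Q$ that has finitely many covariate values, has pooled law $P$, and satisfies $Q_z\asymp P$ and $Q_zV=0$ for all $z$.

In words, the method ignores a covariate that leaves the means of $k$ statistics unchanged. These statistics may depend arbitrarily on the pooled law. The examples below show that this property holds for methods that learn $k$ functions.

**Example 2. Successive SVMs.** Suppose that stage $j$ uses a loss $L_j(u,\delta,s)$ that is convex in $s\in\mathbb R^{k_j}$. The loss may depend on the earlier outputs $f_1(z),\dots,f_{j-1}(z)$ and on the joint law of $(U,\delta,f_1(Z),\dots,f_{j-1}(Z))$. Assume that the conditional risks are finite and attain their minima. Let $f_j(z)$ be selected from the set of minimizers by a fixed rule. The final prediction may be any function of the outputs and of their joint law with $(U,\delta)$. Such a method has dimension at most $\sum_jk_j$.

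To see this, run the method on $P$ with a constant covariate, and let $s_j$ be the outputs. Every subgradient of the mean of a finite convex integrand is the mean of a measurable selection of subgradients (Ioffe and Tikhomirov, 1969). Hence there is $V_j\in\partial L_j(\cdot,s_j)$ with $PV_j=0$. Let $V$ collect the $V_j$, and let $Q$ be as in Definition 1.

If the earlier outputs at $Q$ are the constants $s_1,\dots,s_{j-1}$, then stage $j$ uses the same loss as at $P$. The function
$$L_j(\cdot,s)-L_j(\cdot,s_j)-\langle V_j,s-s_j\rangle$$
is nonnegative. Under both $P$ and $Q_z$, its mean is the risk of $s$ minus the risk of $s_j$. These laws have the same null sets, so they have the same minimizers. Thus $f_j\equiv s_j$, and the claim follows by induction.

**Example 3. The censored SVM.** With Kaplan–Meier weights, the method of GK is Example 2 with one scalar stage, so its dimension is at most one.

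With Cox weights its dimension is at most two, even if the risk score is an unrestricted function of $z$. Indeed, append to $V$ the residual $M=1-\delta+\log G(u-)$, with $G$ computed from $P$. At the zero risk score, the derivative of the concave log partial likelihood in a direction $r$ is $E[r(Z)M]=0$. The zero score is therefore a maximizer, and its weights are the Kaplan–Meier weights.

**Example 4. Estimating equations.** Suppose that the prediction at $z$ is a function of a root $\theta$ of $Q_zV_\theta=0$, where $V_\theta$ takes values in $\mathbb R^k$. Taking for $\theta$ a root at $P$ shows that the dimension is at most $k$. No convexity is needed.

Weighting by the generalized Kaplan–Meier estimator learns a whole curve for each $z$, and falls outside Definition 1.

For each target and each $k\ge1$, define the minimax bias and the minimax average error by
$$\mathcal E_k=\inf\,\sup_{Q,f}\ \operatorname*{ess\,sup}_z\operatorname{err}(f(z),Q_z),\qquad 
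\bar{\mathcal E}_k=\inf\,\sup_{Q,f}\ E\operatorname{err}(f(Z),Q_Z).$$
The infima are over methods of dimension at most $k$. The suprema are over $Q\in\mathcal Q$ and its solutions $f$.

## 3. Chained SVM

The methods of this section act on each $Q_z$ separately, so we describe them for one $P\in\mathcal P$. Given times $0=t_0\le\dots\le t_k\le\tau$, write
$$S_j=S(t_j-),\qquad G_j=G(t_j-),\qquad d_j=c+(1-c)G_j/G_{j-1}.$$
For $\pi\in[0,1]$, the function $x\mapsto\log(1-\pi+\pi e^x)$ is convex. Hence, for positive $g_1,\dots,g_k$,
$$\prod_{j=1}^k(1-\pi+\pi g_j)\ge\big(1-\pi+\pi(g_1\cdots g_k)^{1/k}\big)^k. \tag{3}$$
This inequality drives both the upper and the lower bounds. Together with (A1), it gives
$$\prod_{j=1}^kd_j\ge\big(c+(1-c)\kappa^{1/k}\big)^k. \tag{4}$$

### 3.1. Quantiles and Classification

Fix $c\in(0,1)$, and consider the convex Lipschitz losses
$$L_t(u,\delta,s)=c\,\delta\,\mathbf 1\{u\ge t\}(s-u)_++(1-c)(u-s)_+. \tag{5}$$
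The *chained SVM* starts from $t_0=0$. For $j=1,\dots,k$, it takes $t_j$ to be a minimizer of $s\mapsto PL_{t_{j-1}}(U,\delta,s)$. By Example 2, it has dimension at most $k$.

**Lemma 5.** *For every choice of minimizers, $[S(t_k),S(t_k-)]$ meets $I_k(c)$.*

*Proof.* Suppose inductively that $S_{j-1}>0$. The risk at stage $j$ decreases strictly to the left of $0$ and increases strictly to the right of $\tau$. On $(0,\tau)$ its derivative is
$$D_j(s)=c\,P(t_{j-1}\le U<s,\ \delta=1)-(1-c)P(U\ge s). \tag{6}$$
This function is continuous and nondecreasing on $[0,\tau]$, and negative for $s\le t_{j-1}$. Hence $t_{j-1}\le t_j\le\tau$ and $D_j(t_j)\le0$, with equality if $t_j<\tau$. By (2),
$$cG_j(S_{j-1}-S_j)\le D_j(t_j)+(1-c)G_jS_j\le cG_{j-1}(S_{j-1}-S_j).$$
The left inequality gives $S_j\ge cS_{j-1}>0$. Thus $S(t_k-)\ge c^k$.

If $t_k=\tau$, then $S(t_k)=0$ and we are done. Otherwise every $D_j(t_j)$ vanishes, and the right inequality gives $S_j\le cS_{j-1}/d_j$. By (4), $S_k$ is at most the upper end of $I_k(c)$. ∎

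For a quantile we predict $t_k$. For classification we predict $1$ if $t_k>\rho$, and $-1$ otherwise.

### 3.2. Means

For a mean, we fix the last time and solve for $c$. For $c\in[0,1]$, put $m_j=c^{k-j}$, with $m_k=1$. Call $c$ and $0=t_0\le\dots\le t_k=\tau$ *admissible* if $Y(u)\le m_j$ whenever $u<t_j$. Consider the $k$ equations
$$P\Big[\delta\,\mathbf 1\{t_{j-1}\le U<t_j\}\big(Y(U)-m_{j-1}\big)+\mathbf 1\{U\ge t_j\}(m_j-m_{j-1})\Big]=0,\qquad j=1,\dots,k. \tag{7}$$
Equation $j$ concerns the patients at risk at $t_{j-1}$. It deletes those censored before $t_j$, assigns the response $m_j$ to those who reach $t_j$, and asks that the average response be $m_{j-1}$.

**Lemma 6.** *The system (7) has an admissible root. Every admissible root satisfies $EY(T)\in I_k(c)$.*

The proof is in Appendix A.1. We predict the midpoint of $I_k(c)$. By Example 4, this method has dimension at most $k$. When $k=1$, the root $c$ is the mean response among the uncensored patients.

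## 4. Theoretical Results

### 4.1. Lower Bounds

No method of the same dimension can shorten any of the intervals in Lemmas 5 and 6.

**Theorem 7.** *Consider a method of dimension at most $k$. Fix $c\in(0,1)$ and $\rho\in(0,\tau)$.*

*(a) There is a prediction $a$ such that, for every $\sigma$ in the interior of $I_k(c)$, the constant $a$ is a solution at some $Q\in\mathcal Q$ under which $S(\rho|Z)=\sigma$ with positive probability.*

*(b) There is a prediction $a$ such that, for every $\sigma$ in the interior of $I_{k+1}(c)$ and every $\varepsilon>0$, the constant $a$ is a solution at some $Q\in\mathcal Q$ with $E|S(\rho|Z)-\sigma|<\varepsilon$.*

*In both parts, $Z$ takes finitely many values and $T\in[0,\rho]\cup\{\tau\}$.*

The proof is in Appendices A.2 and A.3. For (a), we concentrate the observations near $k$ times without changing the $k$ means that the method examines. Near each time, the failures can be placed either just before or just after the censorings. The two orders give the two ends of $I_k(c)$. For (b), a separation argument shows that prescribing the entire pooled law costs only one more linear constraint.

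### 4.2. Exact Minimax Errors

Both ends of $I_k(c)$ increase continuously and strictly from $0$ to $1$. Hence exactly one of these intervals has midpoint $1-\alpha$. Let $\varepsilon_k(\alpha)$ be half its length, and put
$$\Delta_k=\frac{(1-\kappa^{1/(k+1)})^{k+1}}{(1-\kappa^{1/k})^{k}}.$$

**Theorem 8.** *For every $k\ge1$ and $\kappa\in(0,1)$,*
$$\mathcal E_k=\begin{cases}\Delta_k/2&\text{for means},\\ \varepsilon_k(\alpha)&\text{for the }\alpha\text{-quantile},\\ 2\varepsilon_k(1/2)&\text{for classification}.\end{cases}$$
*The methods of Section 3 attain these values. In all three problems,*
$$\mathcal E_{k+1}\le\bar{\mathcal E}_k\le\mathcal E_k.$$

*Proof.* We first show that $\Delta_k$ is the largest length of $I_k(c)$. Put $b=\kappa^{1/k}$ and $d=c+(1-c)b$. The length is $(c/d)^k(1-d^k)$, and its derivative in $c$ is $kc^{k-1}(bd^{-k-1}-1)$. The maximum is at $d^{k+1}=b$. There, $d^k=b/d=\kappa^{1/(k+1)}$ and $c/d=(1-b/d)/(1-b)$, which gives $\Delta_k$.

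The upper bound for means now follows from Lemma 6. For quantiles, apply Lemma 5 with the interval centered at $1-\alpha$. For classification, center it at $1/2$. If $t_k>\rho$, then $S(\rho)\ge S(t_k-)\ge1/2-\varepsilon_k(1/2)$. Otherwise $S(\rho)\le S(t_k)\le1/2+\varepsilon_k(1/2)$. In both cases the error is at most $2\varepsilon_k(1/2)$.

For the lower bounds, apply Theorem 7 with the longest interval for means, and with the centered intervals for the other targets. When $T\in[0,\rho]\cup\{\tau\}$, the error of $a$ is at least

- $|a-S(\rho)|-Y(\rho)$ for a mean;
- $S(\rho)-(1-\alpha)$ for a quantile if $a\le\rho$, and $(1-\alpha)-S(\rho)$ if $a>\rho$;
- $a(1-2S(\rho))$ for classification with cutoff $\rho$.

In part (a), let $\sigma$ tend to the less favorable end of the interval. For means, let also $\rho\downarrow0$. This gives the stated values of $\mathcal E_k$. The three bounds are Lipschitz in $S(\rho)$, so part (b) gives $\bar{\mathcal E}_k\ge\mathcal E_{k+1}$ in the same way. Finally, $\bar{\mathcal E}_k\le\mathcal E_k$ by definition. ∎

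Among methods whose predictions at $z$ depend on $Q_z$ alone, the minimax average error is exactly $\mathcal E_k$. Indeed, the unfavorable conditional law in Theorem 7(a) can then be used at every $z$.

Expanding (1) for fixed $\kappa$ and large $k$ gives
$$\frac{\Delta_k}2\sim\frac{\log(1/\kappa)}{2ek},\qquad \varepsilon_k(\alpha)\sim(1-\alpha)\log\Big(\frac1{1-\alpha}\Big)\frac{\log(1/\kappa)}{2k}.$$
Some values of the minimax bias $\Delta_k/2$ for a survival probability are:

| | $k=1$ | $k=2$ | $k=5$ | $k=10$ |
|---|---|---|---|---|
| $\kappa=0.5$ | 0.086 | 0.051 | 0.023 | 0.012 |
| $\kappa=0.1$ | 0.260 | 0.165 | 0.077 | 0.040 |

### 4.3. Consistency

The chain of Section 3.1 can be learned with no smoothness in $z$. Let $H$ be a separable reproducing kernel Hilbert space whose kernel is measurable and bounded by one. Split an i.i.d. sample of size $n$ into $k$ blocks of size $m=\lfloor n/k\rfloor$, with empirical measures $\mathbb P_1,\dots,\mathbb P_k$. Starting from $\hat t_0=0$, define
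$$\hat f_j=\operatorname*{argmin}_{f\in H}\ \lambda_n\|f\|_H^2+\mathbb P_jL_{\hat t_{j-1}(Z)}(U,\delta,f(Z)),$$
and let $\hat t_j$ be $\hat f_j$ clipped to $[0,\tau]$.

Let $M_j(z)$ be the interval of minimizers at stage $j$ of the population chain for $Q_z$. If it is not a single point, then (6) vanishes on it, so $Q_z(U\ge s)$ is constant there. Consequently $M_{j+1}(z)$ does not depend on which minimizer is chosen.

**Theorem 9.** *Let $Q\in\mathcal Q$, and suppose that $H$ is dense in $L_1$ of the law of $Z$. Fix $k$, and let $\lambda_n\to0$ with $n\lambda_n\to\infty$. Then, for a new covariate $Z$, the distance from $\hat t_k(Z)$ to $M_k(Z)$ tends to zero in probability. If $I_k(c)$ is centered at $1/2$, the expected excess misclassification risk of the resulting classifier has limit superior at most $2\varepsilon_k(1/2)$.*

The proof is in Appendix A.4.

### 4.4. Misspecified Censoring Models

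Example 3 and Theorem 8 give a converse to the misspecification bound of GK. For the truncated mean, the worst-case excess squared-error risk is at least $\tau^2\Delta_2^2/4$ for any weights computed from the pooled law. With Cox weights it is at least $\tau^2\Delta_3^2/4$. We now compare three standard procedures with the optimum.

**Example 10. Kaplan–Meier weights.** For a survival probability, deleting the censored observations has bias at most $\Delta_1=(1-\sqrt\kappa)/(1+\sqrt\kappa)$, by Lemma 6. Kaplan–Meier weighting has worst-case bias $1$ for every $\kappa<1$.

To see this, take successive disjoint intervals $J_0,J_1,J_1',\dots,J_N,J_N'$ in $(0,\rho)$. Let $Z=j$ have probability proportional to $\eta^j$, for $1\le j\le N+1$. In group $j\le N$, the time $T$ is uniform on $J_j'$, while $C$ equals $\tau$ with probability $\kappa$ and is otherwise uniform on $J_j$. In the last group $C=\tau$, while $T$ equals $\tau$ with probability $\theta$ and is otherwise uniform on $J_0$.

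As $\eta\to0$, group $j$ dominates the risk set during $J_j$. The pooled Kaplan–Meier limit for censoring at $\tau-$ therefore tends to $\kappa^N$. The weighted prediction of $S(\rho|N+1)=\theta$ tends to $\theta/(\theta+(1-\theta)\kappa^N)$. Now take $\theta$ small and $N$ large.

In particular, the Kaplan–Meier limit need not be the marginal survival function of $C$, contrary to an example in Section 5.5 of GK.

**Example 11. Fixed time grids.** Suppose that a method sees only $\delta$ and the bin containing $U$, for a grid fixed in advance. Put failure mass $1-s$ and censoring mass $s(1-\kappa)$ near time zero, and put the remaining mass at $\tau$. If the failures come first, the survival probability is $s$. If they come last, it is $c=s\kappa/(1-s+s\kappa)$. Both laws satisfy (A1), and these two values are the ends of $I_1(c)$. The worst-case bias is thus at least $\Delta_1/2$, however fine the grid.

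**Example 12. The Peng–Huang recursion.** With equal steps $h=\Lambda/k$, where $\Lambda=-\log(1-\alpha)$, the population recursion is
$$P(t_{j-1}\le U<t_j,\ \delta=1)=h\,P(U\ge t_{j-1}).$$
Let $T$ be continuous and $h<\kappa$. Without censoring, $S(t_k)=(1-h)^k$. If a fraction $1-\kappa$ is censored before any failure, and nobody later, then $S(t_k)=(1-h/\kappa)(1-h)^{k-1}$. The worst-case error is therefore at least
$$(1+o(1))\,(1-\alpha)\Lambda\,\frac{1/\kappa-1}{2k}.$$
The chain (6) evaluates the risk set at $t_j$ in place of $t_{j-1}$, and achieves $\log(1/\kappa)$ in place of $1/\kappa-1$.

## 5. Concluding Remarks

We determined the smallest bias that $k$ decision functions can guarantee under unknown censoring, and constructed methods that attain it. Curves fitted to the pooled sample cannot lower this bias.

Three questions remain. First, for methods that use pooled information, we located the minimax average error only between $\mathcal E_{k+1}$ and $\mathcal E_k$. Second, for means with $k\ge2$ our optimal method solves a system of equations, and we do not know whether $k$ successive convex problems reach the same value. Third, the lower bounds remain valid when ties are allowed, but we proved the upper bounds under (A3).

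## Appendix A. Proofs

### A.1. Proof of Lemma 6

*The bound.* Suppose first that $c=0$. Admissibility gives $Y=0$ on $[0,t_{k-1})$. The last equation then gives $P[\delta Y(U)]=0$, so $EY(T)=0$.

Now let $c>0$. Let $E_j$ denote integration over $\{T\ge t_{j-1}\}$. On this event, define $X_j=Y(T)/m_j$ if $T<t_j$, and $X_j=1$ otherwise. Define also $W_j=G((T\wedge t_j)-)$. Then $X_j\in[0,1]$ is nondecreasing in $T$, and $W_j\in[G_j,G_{j-1}]$ is nonincreasing in $T$. By (2), equation $j$ of (7) reads
$$E_j[W_j(X_j-c)]=0.$$

Put $x_j=E_jX_j$. By monotonicity, there is a constant $w>0$ with $(W_j-w)(X_j-c)\le0$. Integrating gives $x_j\ge cS_{j-1}$. In the other direction,
$$(1-c)G_jx_j\le(1-c)E_j[W_jX_j]=cE_j[W_j(1-X_j)]\le cG_{j-1}(S_{j-1}-x_j).$$
Hence
$$cS_{j-1}\le x_j\le cS_{j-1}/d_j. \tag{8}$$

Let $\mu_j=E[Y(T)\mathbf 1\{T\ge t_j\}]$ and $R_j=\prod_{i>j}d_i^{-1}\ge1$. We claim that
$$m_jS_j\le\mu_j\le R_jm_jS_j.$$
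For $j=k$ this holds with equality. Suppose that it holds for $j$. Since $m_jx_j=(\mu_{j-1}-\mu_j)+m_jS_j$ and $\mu_{j-1}\ge\mu_j$, we get $m_jx_j\le\mu_{j-1}\le R_jm_jx_j$. By (8) and $cm_j=m_{j-1}$, the claim holds for $j-1$. At $j=0$, the claim and (4) give $EY(T)\in I_k(c)$.

*Existence.* Let $\nu(du)=P(U\in du,\delta=1)$. We use only that $U$ has no atom in $[0,\tau)$. Assume first that $P(U=\tau)>0$ and that $\nu$ charges every nonempty open subinterval of $[0,\tau]$. Extend $\nu$ by Lebesgue measure on $(-\infty,0)$, and put $Y=0$ there.

Fix $c\in(0,1)$, and work backwards from $t_k=\tau$. Given $t_j$, define for $t\le t_j$
$$\Psi_j(t)=\int_{[t,t_j)}(Y-m_{j-1})\,d\nu+(m_j-m_{j-1})P(U\ge t_j).$$
Let $\beta=\sup\{u\le t_j:Y(u)<m_{j-1}\}$. The function $\Psi_j$ is continuous, is positive on $[\beta,t_j]$, and increases strictly from $-\infty$ on $(-\infty,\beta]$. It thus has a unique zero $t_{j-1}<\beta$, and $Y(t_{j-1})<m_{j-1}$. Since $\Psi_j$ changes sign there, this zero is continuous in $(c,t_j)$. Hence $t_0$ is continuous in $c$.

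For small $c$, we have $\Psi_k\ge-c+(1-c)P(U=\tau)>0$ on $[0,\tau]$, so $t_0<0$.

On the other hand, whenever $t_j>0$, the inequality $\Psi_j(t_{j-1}\vee0)\ge0$ implies
$$\int_{[t_{j-1}\vee0,\,t_j)}(1-Y)\,d\nu\le1-m_{j-1}\le1-c^k.$$
If $t_0\le0$, summation gives $\int_{[0,\tau)}(1-Y)\,d\nu\le k(1-c^k)$. The left side is positive because $Y(0+)=0$. Thus $t_0>0$ for $c$ near one. Some $c$ therefore has $t_0=0$, and it provides an admissible root.

For general $P$, mix $P$ with a fraction $\eta$ of a law of the kind just treated, and let $\eta\to0$. The admissible set is compact, the left sides of (7) are continuous on it, and the integrands are bounded by one. Hence any limit point of the roots is a root for $P$. The same compactness argument shows that the largest root $c$ is upper semicontinuous in the two subdistribution functions of $P$, in the supremum norm. It can therefore be chosen measurably in $z$. ∎

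### A.2. An Auxiliary Result

Fix $k\ge1$, $c\in(0,1)$ and $\rho\in(0,\tau)$. Write $I_k(c)=[c^k,s^k]$, and put
$$r=s\kappa^{1/k},\qquad y=r^k=\kappa s^k,\qquad p=\frac{1-s}{1-r}\in(0,1).$$
Direct substitution gives
$$1-p+pr=s,\qquad 1-p+p/r=1/c. \tag{9}$$

Let $\mathcal H$ be the set of laws of $(U,\delta)$ that put mass $y$ at $(\tau,1)$, and whose remaining mass has a density on $[0,\rho]\times\{0,1\}$. For $P\in\mathcal H$, define
$$\Sigma(P)=\exp\Big(-\int_0^\rho\frac{P(du,1)}{P(U\ge u)}\Big).$$
The denominator is at least $y$, so $\Sigma$ is Lipschitz in total variation.

Give independent variables $T$ and $C$ the hazard measures $P(du,1)/P(U\ge u)$ and $P(du,0)/P(U\ge u)$ on $[0,\rho]$, and put their remaining mass at $\tau$. They generate $P$, with $S(\rho)=\Sigma(P)$ and $G(\tau-)=y/\Sigma(P)$. Consequently,
$$P\in\mathcal H\ \text{ and }\ \Sigma(P)\le s^k\quad\Longrightarrow\quad P\in\mathcal P. \tag{10}$$

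Let $P_0\in\mathcal H$ be the law under which, given $U<\tau$, the time $U$ is uniform on $[0,\rho]$ and $\delta$ is an independent Bernoulli($p$) variable. By (9) and the strict arithmetic–geometric mean inequality, $\Sigma(P_0)=r^{pk}<s^k$. Thus $P_0\in\mathcal P$.

For an integrable vector function $V$ with $P_0V=0$, put $\tilde V=(V,\mathbf 1\{u=\tau\}-y)$ and
$$\mathcal F(V)=\{P:\ P\asymp P_0,\ P\tilde V=0\}.$$
This is a convex subset of $\mathcal H$.

We need a way to correct small violations of the constraints. The linear map $h\mapsto P_0(h\tilde V)$ on bounded functions has finite-dimensional range. It therefore has a linear right inverse $A$ on that range, with $\|Ae\|_\infty\le B|e|$ for some $B$. For bounded $h$, let $e=P_0(h\tilde V)$ and define $h^\sharp=h-Ae+B|e|$. Then
$$h^\sharp\ge h,\qquad P_0(h^\sharp\tilde V)=0,\qquad\|h^\sharp-h\|_\infty\le2B|e|. \tag{11}$$

**Lemma 13.** *Let $V$ be $P_0$-integrable with values in $\mathbb R^k$, and let $P_0V=0$. For every $\sigma\in(c^k,s^k)$, there is $P\in\mathcal F(V)$ with $\Sigma(P)=\sigma$.*

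*Proof.* Since $\mathcal F(V)$ is convex and $\Sigma$ is continuous, it suffices to show that $\inf\Sigma\le c^k$ and $\sup\Sigma\ge s^k$ on $\mathcal F(V)$.

*Step 1: reduction to $k$ times.* For $\pi\in[0,1]$, put
$$W_\pi(u)=yV(\tau,1)+(1-y)\{\pi V(u,1)+(1-\pi)V(u,0)\}.$$
The average of $W_p$ over $(0,\rho)$ is zero. The mean of an integrable random vector lies in the convex hull of any set that contains the vector almost surely. Hence there is a finite set $F\subset(0,\rho)$ of common Lebesgue points of $V(\cdot,0)$ and $V(\cdot,1)$ with $0\in\operatorname{conv}W_p(F)$.

The set of $\pi\in[0,1]$ with $0\in\operatorname{conv}W_\pi(F)$ is compact. Let $p_-\le p\le p_+$ be its smallest and largest elements. For each $\pi\in\{p_-,p_+\}$, choose points $u_1<\dots<u_N$ in $F$ and probability weights $v_i$ with
$$\sum_iv_iW_\pi(u_i)=0. \tag{12}$$

If $\pi=p_+<1$, then zero is not interior to $\operatorname{conv}W_\pi(F)$, since otherwise $\pi$ could be increased. So zero lies in a face of dimension at most $k-1$. By Carathéodory's theorem, we may take $N\le k$. The same holds if $\pi=p_->0$.

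*Step 2: ordering the events.* For small $\eta>0$, define $P_\eta\in\mathcal H$ as follows. Spread failure mass $(1-y)\pi v_i$ uniformly on one of the intervals $[u_i-\eta,u_i]$ and $[u_i,u_i+\eta]$. Spread censoring mass $(1-y)(1-\pi)v_i$ on the other. Put the failures first when using $p_-$, and last when using $p_+$. By (12) and the choice of Lebesgue points, $P_\eta V\to0$.

Let $r_i$ be the mass at risk after the $i$th pair of intervals, divided by the mass at risk before it. Then $\prod_ir_i=r^k$. Across an interval containing only failures, $S$ is multiplied by the ratio of the masses at risk. Across an interval containing only censorings, $S$ is unchanged.

When $N<k$, add factors with $r_i=1$. With failures first and $p_->0$, (3) and (9) give
$$\Sigma(P_\eta)=\prod_i(1-p_-+p_-r_i)\ge(1-p_-+p_-r)^k\ge s^k.$$
With failures last and $p_+<1$, they give
$$\Sigma(P_\eta)=\prod_i(1-p_++p_+/r_i)^{-1}\le(1-p_++p_+/r)^{-k}\le c^k.$$
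The conclusions also hold in the remaining cases, for any $N$. If $p_-=0$, the first product is $1$. If $p_+=1$, the second is $r^k$, which is at most $c^k$ by (9).

*Step 3: exact constraints.* Apply (11) to $h=dP_\eta/dP_0+\eta$. Here $e=P_\eta\tilde V\to0$. After normalization, $h^\sharp$ is the $P_0$-density of a law in $\mathcal F(V)$ whose total variation distance from $P_\eta$ tends to zero. The Lipschitz property of $\Sigma$ completes the proof. ∎

### A.3. Proof of Theorem 7

*(a)* Apply Definition 1 at $P_0$ to obtain $a$ and $V$. By Lemma 13, there is $P\in\mathcal F(V)$ with $\Sigma(P)=\sigma$. Let $Z$ take two values, with probabilities $\gamma$ and $1-\gamma$, and with conditional laws
$$P\qquad\text{and}\qquad(P_0-\gamma P)/(1-\gamma).$$
For small $\gamma$, the second law also belongs to $\mathcal F(V)$, and its value of $\Sigma$ is close to $\Sigma(P_0)<s^k$. Both laws belong to $\mathcal P$ by (10), and the pooled law is $P_0$. Hence $a$ is a solution.

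*(b)* Construct $s$ and $P_0$ as in Appendix A.2, with $k+1$ in place of $k$. Apply Definition 1 at this $P_0$ to obtain $a$ and $V$, where $V$ has only $k$ coordinates. Let $\mathcal D$ be the set of $P_0$-densities of the laws $P\in\mathcal F(V)$ with $\Sigma(P)=\sigma$. It is nonempty, by Lemma 13 applied to $(V,0)$.

We claim that the constant $1$ lies in the closed convex hull of $\mathcal D$ for the norm $P_0[|h|(1+|\tilde V|)]$. Otherwise the Hahn–Banach theorem gives a function $W$, bounded by a multiple of $1+|\tilde V|$, such that $P_0(hW)>P_0W$ for all $h\in\mathcal D$. This contradicts Lemma 13 for the $k+1$ functions $(V,W-P_0W)$.

It remains to make the pooled law exactly $P_0$. For small $\eta>0$, choose finitely many $h_i\in\mathcal D$ and positive probability weights $w_i$ such that $\bar h=\sum_iw_ih_i$ is within $\eta^4$ of $1$ in this norm. Put $g_i=w_ih_i/\bar h$ and $e_i=P_0(g_i\tilde V)$. Each $g_i$ is bounded above and away from zero, and
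$$\sum_ig_i=1,\qquad\sum_i|g_i-w_ih_i|=|1-\bar h|.$$
It follows that $\sum_ie_i=0$ and $\sum_i|e_i|\le\eta^4$. By the linearity of $A$, the sum $\sum_ig_i^\sharp=1+B\sum_i|e_i|$ is constant. By (11),
$$\sum_iP_0|g_i^\sharp-w_ih_i|\le(1+2B)\eta^4.$$

Call $i$ *good* if $P_0|g_i^\sharp-w_ih_i|\le\eta^2w_i$. The other indices have total weight $O(\eta^2)$. Hence the sum $g_*$ of their functions $g_i^\sharp$ satisfies $P_0g_*=O(\eta^2)$.

Take one covariate value for each good function $g_i^\sharp$, and one more for the function $\eta+g_*$. To the value associated with a function $g$, assign probability proportional to $P_0g$ and conditional $P_0$-density $g/P_0g$. These functions sum to a constant, so the pooled law is $P_0$. By (11), every conditional law belongs to $\mathcal F(V)$.

At the good values, $\Sigma=\sigma+O(\eta^2)$. The remaining value has probability $O(\eta)$, and there $\Sigma=\Sigma(P_0)+O(\eta)$. For small $\eta$, all these numbers are below $s^{k+1}$, so the joint law belongs to $\mathcal Q$ by (10). The constant $a$ is a solution, and $E|S(\rho|Z)-\sigma|=O(\eta)$. ∎

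### A.4. Proof of Theorem 9

Let $t_j(z)=\min M_j(z)$, with $M_0(z)=\{0\}$. We show by induction that the distance from $\hat t_j(Z)$ to $M_j(Z)$ tends to zero in probability. Suppose that this holds for $j-1$. The function $u\mapsto Q_z(U<u)$ is continuous on $[0,\tau]$ and constant on $M_{j-1}(z)$. Therefore
$$\eta_n=E\big|Q_Z(U<\hat t_{j-1}(Z))-Q_Z(U<t_{j-1}(Z))\big|\to0.$$

Let $\hat{\mathcal R}$ and $\mathcal R$ be the population risks for the loss (5) with $t=\hat t_{j-1}(Z)$ and $t=t_{j-1}(Z)$, respectively. The two losses differ only when $U$ lies between these times. Hence, for every $B>0$,
$$E\sup_{\|f\|_\infty\le B}|\hat{\mathcal R}(f)-\mathcal R(f)|\le B\eta_n.$$

Given the earlier blocks, stage $j$ minimizes a regularized i.i.d. average of a convex loss that is $1$-Lipschitz on $H$. The stability bound for such minimizers (Bousquet and Elisseeff, 2002; Shalev-Shwartz and Ben-David, 2014, Corollary 13.8) gives, for every $f_0\in H$,
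$$E\hat{\mathcal R}(\hat f_j)\le E\hat{\mathcal R}(f_0)+\lambda_n\|f_0\|_H^2+\frac{2}{\lambda_nm}.$$
Clipping does not increase the loss, so $\limsup E\mathcal R(\hat t_j)\le\mathcal R(f_0)$. By the density of $H$, it follows that $E\mathcal R(\hat t_j)\to\mathcal R(t_j)$. For each $z$, the conditional risk is continuous on $[0,\tau]$ and is minimized exactly on $M_j(z)$. This proves the induction step.

Finally, consider classification. If $\rho\in M_k(z)$, then Lemma 5 and (A3) give $S(\rho|z)\in I_k(c)$, so both labels have error at most $2\varepsilon_k(1/2)$. Otherwise, every point close enough to $M_k(z)$ receives the same label as $t_k(z)$, whose error obeys the same bound. Bounded convergence completes the proof. ∎
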